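# Preannounced Pricing of Indivisible Storable Goods with Concave Storage Costs: Tight Revenue Gaps and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolistic retailer commits to prices for an indivisible storable good over $T$ periods, and each consumer wants at most one unit per period. For linear storage costs, Berbeglia, Rayaprolu and Vetta showed that some optimal policy induces no storage and can be found in polynomial time. We determine how far these results extend when consumers share a concave storage cost function. First, for every such function and every $T$, we find up to absolute constants the worst-case factor lost by policies that induce no storage. It is always $O(\log T)$, whatever the number of consumers, and it is $\Theta(\log T)$ for a flat storage fee. Under a flat fee, two consumers can already force a factor of $\Omega(\log T/\log\log T)$. Second, a storable good can earn more than a perishable good with the same demand, which is impossible under linear costs. We again find the largest factor, up to absolute constants, for every concave cost function. Third, for every fixed, rational-valued concave cost function that is not linear, computing the optimal revenue is strongly NP-hard.

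## 1 Introduction

Money that consumers spend on storage is money that the retailer does not receive. A retailer who can commit to future prices might therefore be expected to choose them so that nobody stockpiles. Dudine et al. (2006) proved this for a divisible good with linear storage costs. Berbeglia, Rayaprolu and Vetta (2019) proved it for an indivisible good, and used it to compute optimal preannounced prices by dynamic programming.

Storage often has economies of scale: a freezer costs about as much to run full as nearly empty. Berbeglia et al. examined concave costs in their Section 5. For a single buyer, they showed that storage can still be avoided at no loss. For many buyers, they gave a three-period example in which it cannot. They did not quantify the loss, although the fixed-price argument in their Lemma 4.3 bounds it by a factor of $O(\log N+\log T)$ for $N$ consumers. They also asked whether their algorithm can be extended to concave costs.

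The closest subsequent work that we know of is by Ashari Ghomi et al. (2018). They keep storage costs linear and give the good a limited shelf-life. Optimal prices may then induce storage, but revenue is still greatest when the good cannot be stored at all. We use their perishable benchmark below.

The idea that stockpiling can serve price discrimination is old. Jeuland and Narasimhan (1985) explain temporary price cuts by differences in holding costs. Hendel and Nevo (2013) estimate the gains from separating consumers who store from those who do not. Hendel et al. (2014) study how storage interacts with nonlinear prices. In our setting prices are linear and everyone has the same storage technology, so consumers can be separated only through their patterns of demand.

### 1.1 Contributions

Let $C(q)$ be the cost of holding $q$ units for one period, scaled so that $C(1)=1$. Define

$$\kappa(q)=\frac{q}{C(q)},\qquad \eta(C,T)=\min_{d\in\{1,\dots,T\}}\Big(\kappa(d)+\log_2\frac Td\Big).$$

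Thus $\kappa(q)$ measures the economy of scale in holding $q$ units.

Let $\mathrm{Loss}(C,T)$ be the supremum, over markets with any number of consumers, of the optimal revenue divided by the best revenue obtainable without inducing storage. Let $\mathrm{Gain}(C,T)$ be the corresponding supremum when we divide by the optimal revenue for a perishable good. For every concave $C$ and every $T$ we prove

$$\mathrm{Loss}(C,T)=\Theta\big(\eta(C,T)\big),\qquad \mathrm{Gain}(C,T)=\Theta\big(1+\log\kappa(T)\big),$$

with absolute constants (Theorems 3.2, 4.1 and 5.1). In particular, for a fixed $C$, both ratios stay bounded as $T$ grows if $\lim_{q\to\infty}C(q)/q>0$, and both diverge otherwise. Table 1 gives examples.

**Table 1: The two ratios, for $T\ge2$**

| $C(q)$ for $q\ge1$ | Loss | Gain |
|---|---|---|
| $q$ (Berbeglia et al.) | $1$ | $1$ |
| $1+(q-1)/K$, with $K\ge2$ | $\Theta(\min\{K,\log T\})$ | $\Theta(\log\min\{K,T\})$ |
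| $q^\alpha$, for fixed $0\le\alpha<1$ | $\Theta(\log T)$ | $\Theta(\log T)$ |

We also show that the single-buyer theorem of Berbeglia et al. fails badly once a second buyer arrives. Under a *flat fee*, meaning $C(q)=1$ for all $q\ge1$, two consumers can force a loss of $\Omega(\log T/\log\log T)$. With $O(\log\log T)$ consumers the loss reaches its largest possible order, $\log T$ (Theorem 4.2).

Finally, we answer their algorithmic question for concave costs in the negative. Unless P = NP, the linear function is the only fixed, rational-valued concave $C$ for which the optimal revenue with many buyers can be computed in polynomial time (Theorem 6.1).

## 2 The Model

We use the multi-buyer model of Berbeglia et al. The retailer has no production cost and announces prices $p_1,\dots,p_T\in[0,\infty]$. An infinite price means that nothing is sold in that period. There are $N$ consumers, and consumer $i$ has value $u_{i,t}\ge0$ for one unit in period $t$. A period in which her value is positive is one of her *demands*. We assume that somebody has a demand.

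Each consumer chooses integer purchases $q_t\ge0$ and consumption $x_t\in\{0,1\}$. Her stock $S_t=S_{t-1}+q_t-x_t$ must be non-negative, with $S_0=S_T=0$. She maximizes

$$\sum_{t=1}^T\big(u_{i,t}x_t-p_tq_t-C(S_t)\big).$$

As in Berbeglia et al., ties go to a plan with the least total storage $\sum_tS_t$. Remaining ties go to the largest payment, so a consumer is willing to buy at a price equal to her value.

The function $C$ is non-decreasing and concave, with $C(0)=0$. Free storage is a linear case, so we exclude it and normalize $C(1)=1$. The marginal cost $\Delta(q)=C(q)-C(q-1)$ is then non-increasing and lies in $[0,1]$. Moreover,

$$1\le\kappa(q)\le\kappa(q')\le\frac{q'}{q}\,\kappa(q)\qquad\text{for }1\le q\le q'.\tag{1}$$

A policy is *storage-free* if no consumer stores under it. Such a policy earns $\sum_tp_t\cdot\#\{i:u_{i,t}\ge p_t\}$. We compare three revenues:

- $\Pi^{PA}$, the supremum over all preannounced policies;
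- $\Pi^{SF}$, the supremum over storage-free policies;
- $\Pi^{PE}=\sum_tM_t$, the optimum for a perishable good, where $M_t=\max_x x\cdot\#\{i:u_{i,t}\ge x\}$.

Clearly $\Pi^{SF}\le\min\{\Pi^{PA},\Pi^{PE}\}$. The ratios Loss and Gain are the suprema of $\Pi^{PA}/\Pi^{SF}$ and $\Pi^{PA}/\Pi^{PE}$.

### 2.1 The Consumer's Problem

The first assertion below is the zero-inventory property from lot-sizing (Wagner and Whitin, 1958; Zangwill, 1968).

**Lemma 2.1.** *A consumer buys only when her stock is empty. Her plan therefore splits into* batches, *each bought in one period and used up before the next is bought. If she buys a unit in period $a$ and consumes it in period $t$ with value $u$, then*

*(i) $u\ge p_a+\sum_{j=a}^{t-1}\Delta(S_j)$;*

*(ii) $p_a\le p_s+(t-s)$ for every $s\le t$.*

*Furthermore, (iii) any batch of hers that involves storage is strictly cheaper, storage included, than buying each of its units in the period of consumption.*

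*Proof.* Suppose $S_{b-1}>0$ and $q_b>0$, and let $a$ be her last purchase period before $b$. Moving one purchase from $a$ to $b$ changes her cost by $p_b-p_a-\sum_{j=a}^{b-1}\Delta(S_j)$. Moving one from $b$ to $a$ changes it by $p_a-p_b+\sum_{j=a}^{b-1}\Delta(S_j+1)$. By concavity these changes sum to at most zero, and by optimality the second is non-negative. So the first move reduces storage without raising her cost, a contradiction.

For (i), she could drop the unit from her plan. For (ii), she could buy it in period $s$ instead, which adds at most $t-s$ to her storage cost. Part (iii) follows from the tie-breaking rule. ∎

By (iii), every non-increasing policy is storage-free. This includes every fixed price.

### 2.2 An Example

Take a flat fee, $T=7$, and the values in Table 2. Nobody has a demand in the first four periods.

**Table 2: A market in which storability helps the retailer**

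| Consumer | $t=5$ | $t=6$ | $t=7$ |
|---|---|---|---|
| 1 | 3 | 3 | 4 |
| 2 | 5 | 0 | 0 |
| 3 | 0 | 6 | 0 |
| 4 | 0 | 0 | 7 |

Here $\Pi^{PE}=6+6+8=20$. Now announce $p_1=1$, $p_5=5$, $p_6=6$, $p_7=7$, and infinite prices otherwise. Consumer 1 buys three units in period 1, spends 6 on storage and keeps a surplus of 1. The others gain nothing by buying early, so they pay their full values. The revenue is $21$.

The early sale acts as a two-part tariff whose entry fee is the storage bill. Only a consumer who buys in bulk finds the fee worth paying.

## 3 Upper Bounds

The idea is that only a limited range of prices can create a gap. At very high prices storage is nearly free, so a non-increasing policy does almost as well. At very low prices, small batches face a nearly linear storage cost. A large batch is worth storing only if it contains valuable units, and a fixed price can exploit those.

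**Lemma 3.1.** *Let $Q\in\{1,\dots,T\}$ and $0<\gamma\le\Delta(Q)$. Then*

$$\Pi^{PA}\le\Big(4+\ln\frac{8T^2}{\gamma Q^2}\Big)\Pi^{SF}+\min\Big\{\frac{\Pi^{SF}}{\gamma},\ \Big(1+\ln\frac1\gamma\Big)\Pi^{PE}\Big\}.$$

*Proof.* Fix a policy $p$ and set $\theta=\gamma Q^2/(4T)$. For each unit sold, write $a$ for its purchase period, $t$ for its consumption period, $u$ for its value, and $S_a$ for its buyer's stock at the end of period $a$. We divide the units into four groups.

*Group 1: $p_a\ge2T$.* The policy $p'_t=\min_{s\le t}p_s$ is non-increasing, and hence storage-free. By Lemma 2.1,

$$p_a/2\le p_a-T\le p'_t\le p_a\le u.$$

So this group pays at most $2\Pi^{SF}$.

*Group 2: $\theta\le p_a<2T$.* A unit with $p_a\ge x$ would also be sold at the fixed price $x$. So at most $\Pi^{SF}/\max\{x,\theta\}$ units of this group have $p_a\ge x$. Integrating over $x\in[0,2T]$, the group pays at most $(1+\ln(2T/\theta))\Pi^{SF}$.

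*Group 3: $p_a<\theta$ and $S_a>Q$.* Each such batch pays at most $T\theta=\gamma Q^2/4$. While the batch is used up, the stock takes each of the values $Q,Q-1,\dots,1$. Its $i$th-last unit is held whenever the stock is at least $i$. For $i\le\lceil Q/2\rceil$, Lemma 2.1(i) therefore shows that this unit has value at least $\gamma(Q-i+1)\ge\gamma Q/2$. The fixed price $\gamma Q/2$ collects at least $\gamma Q^2/4$ from these units. Hence the group pays at most $\Pi^{SF}$.

*Group 4: $p_a<\theta$ and $S_a\le Q$.* Define the policy

$$r_t=\min\Big\{\theta,\ \min_{s\le t}\big(p_s+\gamma(t-s)\big)\Big\}.$$

Lemma 2.1(i) gives $u\ge p_a+\gamma(t-a)\ge r_t$. Lemma 2.1(ii) and $p_a<\theta$ give $r_t\ge\gamma p_a$.

We claim that $r$ is storage-free. For $s<t$ we have $r_t-r_s\le\min\{\theta,\gamma(t-s)\}$. Consider any batch that carries $m$ units out of its purchase period. If $m\le Q$, storage costs at least $\gamma$ per unit per period, which cancels any saving in price. If $m>Q$, storage costs at least

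$$\sum_{l=1}^mC(l)\ \ge\ \frac m2\,C(m)\ \ge\ \frac{m\gamma Q}{2}\ \ge\ m\theta,$$

which again cancels any saving. The claim follows from Lemma 2.1(iii). Thus the group pays at most $\Pi^{SF}/\gamma$.

For the other bound, consider the units of this group consumed in period $t$. If $r_t=0$ they pay nothing. Otherwise they all have $p_a\le r_t/\gamma$, and at most $M_t/\max\{x,r_t\}$ of them have $p_a\ge x$. Integrating, they pay at most $(1+\ln(1/\gamma))M_t$.

Adding the four groups proves the lemma. ∎

**Theorem 3.2.** *For every concave $C$, every $T$ and any number of consumers,*

$$\Pi^{PA}\le11\,\eta(C,T)\,\Pi^{SF},\qquad \Pi^{PA}\le(8+2\ln T)\,\Pi^{SF},\qquad \Pi^{PA}\le\big(10+4\ln\kappa(T)\big)\Pi^{PE}.$$

*Proof.* The middle bound follows from Lemma 3.1 with $Q=\gamma=1$.

For the others, fix $d\le T$ and let $Q=\lceil C(d)/2\rceil$ and $\gamma=1/(2\kappa(d))$. Then $\gamma d\le Q\le d$ and $C(Q-1)\le Q-1<C(d)/2$. Consequently

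$$d\,\Delta(Q)\ge C(d)-C(Q-1)>C(d)/2,$$

so $\Delta(Q)\ge\gamma$ and Lemma 3.1 applies. Its first coefficient is at most

$$4+\ln64+3\ln\kappa(d)+2\ln(T/d).$$

Adding $1/\gamma=2\kappa(d)$ gives at most $11(\kappa(d)+\log_2(T/d))$, which proves the first bound. For the last, take $d=T$, add $1+\ln(2\kappa(T))$ instead, and use $\Pi^{SF}\le\Pi^{PE}$. ∎

## 4 The Loss from Storage-Free Pricing

Both constructions in this section contain one consumer with many demands, whom we call the *bulk buyer*. To keep her from storing, the retailer must raise prices far more slowly than the other consumers would allow.

### 4.1 Many Consumers

**Theorem 4.1.** *For every concave $C$ and every $T$,*

$$\eta(C,T)/28\ \le\ \mathrm{Loss}(C,T)\ \le\ 11\,\eta(C,T).$$

*Proof.* The upper bound is in Theorem 3.2. Since the ratio is at least 1, we may assume $\eta\ge28$.

Put $k=\lfloor\eta/2\rfloor$ and $d=\lceil T/2^k\rceil$. As $\eta\le1+\log_2T$, we have $2^k\le T$, and so $2^{k-1}d\le T$. The definition of $\eta$ gives $\kappa(d)\ge\eta-k\ge k$.

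For $j=0,\dots,k-2$, let $b_j=2^jd$ and let block $I_j$ consist of the periods $b_j+1,\dots,2b_j$. For each $t\in I_j$, create $n_j=4^{k-j}$ consumers whose only demand is in period $t$, with value $t$. The bulk buyer has value $t$ in every period $t$ of every block. Write $Z=4^kd^2$, so that $n_jb_j^2=Z$ for every $j$.

Under the policy $p_t=t$, each single-demand consumer pays her full value. Hence $\Pi^{PA}\ge(k-1)Z$.

Now take a storage-free policy with positive revenue. Let $a$ be the first period in the blocks with $p_a\le a$. Only blocks with $2b_j\ge a$ generate revenue. For such a block, the bulk buyer could buy in period $a$ a unit for each $t\in I_j$ with $p_a<p_t\le t$. She would hold at most $b_j$ units for at most $2b_j$ periods. As this cannot benefit her,

$$\sum_{t\in I_j:\ p_t\le t}(p_t-p_a)\ \le\ 2b_jC(b_j)\ =\ \frac{2b_j^2}{\kappa(b_j)}\ \le\ \frac{2b_j^2}{k}.$$

Each period of $I_j$ has at most $n_j+1\le2n_j$ paying buyers. So the block yields at most

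$$2n_j\Big(ab_j+\frac{2b_j^2}{k}\Big)=2Z\Big(\frac a{b_j}+\frac2k\Big).$$

Over the blocks with $2b_j\ge a$, the terms $a/b_j$ sum to at most 4 and the terms $2/k$ to at most 2. Thus $\Pi^{SF}\le12Z$. The ratio is at least $(k-1)/12\ge(\eta-4)/24\ge\eta/28$. ∎

### 4.2 Few Consumers

In that construction the bulk buyer's own payments were negligible, because she was heavily outnumbered. With two consumers this is no longer so. Any demands that tempt the bulk buyer to store are also demands that the retailer could serve at a profit. We therefore spread her demands harmonically over many price levels, so that her cheaper demands obstruct the sale of her dearer ones.

**Theorem 4.2.** *Under a flat fee, for all $N\ge2$ and $T\ge1024$ there is a market with $N$ consumers and $T$ periods in which*

$$\frac{\Pi^{PA}}{\Pi^{SF}}=\Omega\Big(\log T\cdot\min\Big\{1,\frac{N}{\log\log T}\Big\}\Big).$$

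*Proof.* Let $k\ge2$ be the largest integer with $32k4^k\le T$, so $k=\Theta(\log T)$. Put

$$W=32\cdot2^k,\qquad L=2^kW,\qquad v_j=2^jW.$$

Divide the first $kL$ periods into blocks $1,\dots,k$ of length $L$. Later periods have no demand.

A demand of value $v_j$ has *level* $j$. If it lies in block $\ell$, its *depth* is $\ell-j+1$. In block $\ell$, the bulk buyer has

$$n_{\ell,j}=\Big\lceil\frac{32\cdot2^{k-j}}{\ell-j+1}\Big\rceil$$

demands of level $j$, for each $j=1,\dots,\ell$. There are fewer than $W$ of these in total. They occupy the last periods of the block, one per period, in non-decreasing order of value. At depth $i$ we have $v_j=2^{j-k}L\le2^{1-i}L\le L/i$. So the total value of her demands at depth $i$ satisfies

$$32L/i\ \le\ n_{\ell,j}v_j\ \le\ 33L/i.\tag{2}$$

Each of the other $N-1$ consumers has value $v_\ell$ in each of the last $2^{k-\ell}$ periods of block $\ell$, a total of $L$ per block. Call these consumers *ordinary*. In those periods the bulk buyer also has value $v_\ell$.

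*Step 1: a profitable policy.* Charge $v_\ell/2$ in the last $2^{k-\ell}$ periods of block $\ell$, and an infinite price elsewhere. An ordinary consumer then satisfies all her demands. Suppose one of her batches ends in block $\ell$ but was bought in an earlier block. Buying its block-$\ell$ units as she consumes them would cost at most $L/2$, and would save at least $L-2^{k-\ell}>L/2$ in storage. So there is no such batch, and she pays $L/2$ in every block. Hence

$$\Pi^{PA}\ge(N-1)kL/2.\tag{3}$$

*Step 2: the storage-free revenue of one block.* Fix a storage-free policy $p$ with positive revenue, and let $u_t$ be the bulk buyer's value in period $t$. For all $a<b$,

$$\sum_{a<t\le b}\big(\min\{u_t,p_t\}-p_a\big)^+\ \le\ b-a.\tag{4}$$

Indeed, the left side is her gain from buying in period $a$ a unit for each $t$ that contributes a positive term. The storage would cost her at most $b-a$.

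Call period $t$ a *sale* if $u_t>0$ and $p_t\le u_t$. All revenue is earned in sales. Let $g_\ell$ be the depth of the first sale in block $\ell$, with $g_\ell=0$ if there is none. Deeper demands come earlier, so every demand of depth greater than $g_\ell$ in block $\ell$ has $p_t>u_t$.

Suppose $g=g_\ell\ge1$, and let $j$ be the level of that first sale. Its price is at most $v_j$. By (4), every later sale in the block has price at most $v_j+W\le2v_j$. By (2), the bulk buyer's payment in the block is therefore at most

$$\sum_{h=0}^{g-1}2v_jn_{\ell,j+h}\ \le\ 66L\sum_{h=0}^{g-1}\frac{2^{-h}}{g-h}\ \le\ \frac{66L}{g}\sum_{h\ge0}(h+1)2^{-h}\ =\ \frac{264L}{g}.$$

Each ordinary consumer pays at most $2v_j2^{k-\ell}=4L\,2^{-g}$.

*Step 3: few blocks have small $g_\ell$.* We use a stopping-time argument of the kind introduced by John and Nirenberg (1961). Let $s_0$ be the first block with a sale. For an integer $y\ge1$, put $E(y)=\{\ell:s_0\le\ell\le k,\ g_\ell\le y\}$. We claim that

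$$|E(y)|\ \le\ 2y+\tfrac14|E(2y)|.\tag{5}$$

Let $J$ be a maximal run of consecutive blocks in $E(2y)$. We choose a reference block $s$ and mark blocks of $J$ as follows.

- If $s_0\notin J$, let $s$ be the block just before $J$, and mark all of $J$. Here $g_s>2y$.
- If $s_0\in J$, let $s=s_0$, and mark the blocks $\ell\in J$ with $\ell\ge s_0+2y$.

Let $a$ be the first sale in block $s$, and $b$ the last period of $J$. In both cases, every marked block $\ell$ comes after $s$, and the level of $a$ is at most $\ell-2y$.

Consider a marked block $\ell\in E(y)$. The bulk buyer's demands there at depths $y+1,\dots,2y$ have levels at least $\ell-2y+1$. They thus satisfy $p_t>u_t\ge2p_a$. By (2), they contribute at least

$$\frac12\sum_{i=y+1}^{2y}\frac{32L}{i}\ \ge\ 8L$$

to the left side of (4). The right side is at most $(|J|+1)L\le2|J|L$. So at most $|J|/4$ marked blocks of $J$ lie in $E(y)$. Across all runs, at most $2y$ blocks are unmarked. Since $E(y)\subseteq E(2y)$, this proves (5).

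Iterating (5), and using that every $E(\cdot)$ has at most $k$ elements, gives

$$|E(y)|\le2y\big(1+\tfrac12+\tfrac14+\cdots\big)=4y.$$

*Step 4: summing over blocks.* By Step 3, the $r$th smallest positive $g_\ell$ is at least $r/4$. Step 2 then yields

$$\Pi^{SF}\ \le\ \sum_{r=1}^k\Big(\frac{1056L}{r}+4L(N-1)2^{-r/4}\Big)\ \le\ L\big(1056(1+\ln k)+24(N-1)\big).$$

Comparing with (3), the ratio is $\Omega(Nk/(N+\log k))$, as required. ∎

## 5 Storable Goods versus Perishable Goods

In Section 4, the retailer did well simply by letting one consumer store. We now show that stockpiling can itself be a source of revenue. The construction extends the example of Section 2.2 to a sequence of early sales. Earlier sales are cheaper, and only consumers with larger batches can afford the longer storage.

**Theorem 5.1.** *For every concave $C$ and every $T$,*

$$\max\Big\{1,\ \frac1{12}\Big\lfloor\log_{128}\frac{\kappa(T)}2\Big\rfloor\Big\}\ \le\ \mathrm{Gain}(C,T)\ \le\ 10+4\ln\kappa(T).$$

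*Proof.* The upper bound is in Theorem 3.2, and a market with a single demand has ratio 1. So let $k=\lfloor\log_{128}(\kappa(T)/2)\rfloor$ and assume $k\ge1$.

For $j=1,\dots,k$, let $m_j$ be the least power of two with $\kappa(m_j)\ge16^j$. By (1), the largest power of two not exceeding $T$ has $\kappa$ at least $\kappa(T)/2$. So $m_j$ exists and is at most $T$. By (1) and minimality,

$$16^j\le\kappa(m_j)<2\cdot16^j.$$

Let $W=m_k$ and $w_j=W/2^j$. Using (1) once more, $T/W\ge\kappa(T)/\kappa(W)>8^k$. Hence each $a_j=T-8^jW$ is a period of the market.

There are $k$ classes of consumers. To form class $j$, cut the last $W$ periods into intervals of length $m_j$. For each interval, create $2^j$ consumers who have value $3w_j$ in each of its periods and no other demand. Each of the last $W$ periods then has $2^j$ consumers of value $3w_j$, for every $j$. So $M_t\le\max_j3w_j2^{j+1}=6W$, and $\Pi^{PE}\le6W^2$.

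Charge $w_j$ in period $a_j$, and an infinite price in all other periods. All purchases precede all demands. By Lemma 2.1, a consumer of class $j$ buys at most one batch, of at most $m_j$ units.

If she buys $m_j$ units in period $a_j$, her storage cost is at most $8^jW\,m_j/\kappa(m_j)\le m_jw_j$. Her optimal utility is therefore at least $m_jw_j$.

If she buys in period $a_i$ with $i>j$, she holds the entire batch for at least $(8^i-1)W\ge7\cdot8^jW$ periods. Her storage cost per unit is then at least $7\cdot8^jW/\kappa(m_j)>3w_j$, so her utility is negative.

She consequently pays at least $w_j$ per unit, and gains at most $2w_j$ from each. To reach utility $m_jw_j$ she must buy at least $m_j/2$ units. The $2^jW/m_j$ consumers of class $j$ thus pay at least $W^2/2$ in total. Hence $\Pi^{PA}\ge kW^2/2\ge(k/12)\,\Pi^{PE}$. ∎

## 6 The Complexity of Optimal Preannounced Pricing

The revenue gaps above grow only when economies of scale are substantial. Exact optimization becomes hard as soon as there is any economy of scale. As in hardness proofs for envy-free pricing (Guruswami et al., 2005), we encode a set of vertices by a choice between two prices per vertex.

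**Theorem 6.1.** *Fix a rational-valued concave cost function $C$ that is not linear. Computing $\Pi^{PA}$ is strongly NP-hard, and so is computing $\Pi^{SF}$. This holds even if each consumer has at most $m$ demands, where $m$ depends only on $C$. Neither quantity has a fully polynomial-time approximation scheme unless P = NP.*

*Proof.* Choose $m\ge3$ with $C(m)<m$. Put $c=C(m)/m$ and $\varepsilon=c/2<1/2$. The concave function $C(q)-cq$ vanishes at $0$ and $m$ and is positive at $1$. Hence

$$\delta=\min_{1\le q<m}\big(C(q)-cq\big)>0.$$

We reduce from computing the independence number $\alpha(G)$ of a cubic graph $G=(V,E)$, which is NP-hard (Garey and Johnson, 1979, problem GT20).

*Periods.* Let

$$w=|E|+|V|+m-3,\qquad D=\lceil m^2(w+1)/\delta\rceil,\qquad T=D+w+1,\qquad P=cD.$$

Note that $P\ge1$, since $c\ge1/m$ and $\delta<1$. The last $w$ periods form the *window*. It contains one period per edge, then one per vertex, and finally $m-3$ padding periods.

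*Edge consumers.* For each edge $e$, create a consumer with value $T+1$ in $m$ periods $t_1<\dots<t_m$. These are the period of $e$, the periods of its two endpoints, and the padding periods. Buying all $m$ units in period 1 at price 1 would cost her, storage included,

$$\beta_e=m+\sum_{l=1}^m(t_l-1)\,\Delta(m-l+1).$$

The terms with $l\ge2$ do not depend on the order of the edge periods. Order the edges so that the sum of those terms is non-increasing. Then $\beta_e$ rises by at most $\Delta(m)\le c$ from one edge to the next.

Put $P_e=\beta_e-(m-1)P-\varepsilon$. Since $D<t_l-1\le D+w$ and $D\,C(m)=mP$,

$$P+\varepsilon\ \le\ P_e\ \le\ P+m(w+1).\tag{6}$$

*Anchors.* The *target price* is 1 in period 1, $P_e$ in the period of edge $e$, and $P$ in each padding period. A vertex period has two target prices, $P$ and $P+\varepsilon$. We enforce the targets with single-demand consumers, called *anchors*.

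Let $Y=m(T+1)|E|$ and $Z=\lfloor mY/\varepsilon\rfloor+1$. A period with one target has $Z$ anchors whose value is that target. A vertex period has $Z$ anchors of value $P$ and $2DZ$ of value $P+\varepsilon$. As $2D\varepsilon=P$, its two targets collect the same amount from them. Let $A_t\ge Z$ be the amount that a target price collects from the anchors of period $t$, and put

$$R=\sum_tA_t+\sum_{e\in E}(\beta_e-\varepsilon).$$

We show that

$$\Pi^{PA}=\Pi^{SF}=R+3\varepsilon\,\alpha(G).\tag{7}$$

*From an independent set to prices.* Let $I$ be independent. Charge the target prices, using $P+\varepsilon$ exactly at the vertices of $I$, and infinite prices elsewhere. The $m$ prices in the demand periods of consumer $e$ sum to $\beta_e-\varepsilon+\varepsilon|e\cap I|\le\beta_e$.

We check that no batch satisfies Lemma 2.1(iii). Prices are positive, so a batch serves only demands and has $q\le m$ units.

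- A batch bought in the window costs at least $c$ per unit per period to store. Prices there rise by at most $c$ per period.
- A batch stored from period 1 with $q<m$ costs at least $D\,C(q)\ge qP+\delta D\ge q(P+m(w+1))$. By (6), this is no saving.
- A batch stored from period 1 with $q=m$ belongs to some edge consumer $e$ and costs $\beta_e$. This is no saving either.

So the policy is storage-free. Whenever $p_1\le1$, an edge consumer satisfies all her demands, because an extra unit from period 1 costs her at most $T$. As $G$ is cubic, the revenue is $R+3\varepsilon|I|$.

*From prices to an independent set.* Take any policy with revenue at least $R$. The paying anchors of period $t$ all buy in the same period $s$, namely the latest $s\le t$ that minimizes $p_s+(t-s)$. If $v$ is their lowest value, then $v-p_s\ge t-s$, and together they pay at most $A_t-Z(v-p_s)$. In particular, the anchors of period $t$ never pay more than $A_t$.

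The edge consumers pay at most $Y$ in total. So the anchors of each period $t$ pay at least $A_t-Y>0$, and therefore $v-p_s\le Y/Z<\varepsilon/m$. It follows that $s=t$ and that $p_t\in(v-\varepsilon/m,\,v]$, where $v$ is a target price of period $t$. Let $I$ be the set of vertices for which this target is $P+\varepsilon$.

Since $p_1\le1$, consumer $e$ satisfies all her demands, and her payment plus storage cost is at most $\beta_e$. If she stores, her storage cost is at least $1>2\varepsilon$, so she pays at most $\beta_e-2\varepsilon$. If she does not store, her payment lies in the interval

$$\big(\beta_e-2\varepsilon+\varepsilon|e\cap I|,\ \ \beta_e-\varepsilon+\varepsilon|e\cap I|\,\big].$$

For $e\subseteq I$ this would exceed $\beta_e$, so she must store. In every case she pays at most

$$\beta_e-\varepsilon+\varepsilon|e\cap I|-3\varepsilon\cdot\mathbf 1[e\subseteq I].$$

The revenue is therefore at most $R+3\varepsilon(|I|-\#\{e\in E:e\subseteq I\})$. Deleting one endpoint of each edge inside $I$ leaves an independent set, so this is at most $R+3\varepsilon\alpha(G)$. This proves (7).

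The numbers of periods and consumers are polynomial in $|V|$. All values are polynomially bounded and have a common denominator that depends only on $C$. This gives strong NP-hardness. Since $R$ is polynomially bounded and $\varepsilon$ is a constant, an inverse-polynomial relative error in (7) determines $\alpha(G)$. This gives the last assertion. ∎

## 7 Conclusions and future research

With linear storage costs, a retailer who commits to prices loses nothing by preventing storage, gains nothing from storability, and can optimize efficiently. For concave costs we have measured the failure of the first two properties, up to absolute constants, for every cost function and horizon. The third fails for every non-linear rational-valued concave cost function, unless P = NP.

Three questions remain. Our bounds on Loss are tight when the number of consumers is unrestricted. For exactly two consumers under a flat fee, we have shown only that the worst ratio lies between $\Omega(\log T/\log\log T)$ and $O(\log T)$. Next, Theorem 6.1 does not exclude a constant-factor approximation algorithm for general concave costs, although by Theorem 4.1 any such algorithm must sometimes induce storage. Finally, our arguments rely on concavity, and do not address the question of Berbeglia et al. about convex costs.
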